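# Measuring the Inefficiency of a Given Portfolio in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the inefficiency of a given portfolio, the squared information ratio of test assets against it, can be estimated when the number of test assets is unrestricted. We assume that returns are i.i.d. and that portfolios have bounded kurtosis and bounded Sharpe ratios. The covariance matrix is unknown, nonsingular, and otherwise arbitrary. Ridge statistics miss the alpha in principal components whose variance lies below an implicit shrinkage level. We construct a polynomial-time estimator that reaches below this level, evaluated at a fixed fraction of the sample size $T$, by a factor of order $\log^2T$. In the worst case no estimator reaches further, even with Gaussian returns. In particular, let $\ell$ bound the product of total residual variance and the squared norm of the optimal alpha portfolio. Uniformly consistent estimation is possible if and only if $\ell=o(T\log^2T)$, whereas no trading rule can guarantee a nonvanishing information ratio once $\ell/T\to\infty$.

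**Keywords:** efficient portfolio, information ratio, implicit regularization, limits to learning, minimax estimation

**JEL:** C13, C14, C55, G11, G12

## 1 Introduction

Tests of portfolio efficiency are organized around one number, the squared information ratio $\theta^2=\alpha'\Sigma^{-1}\alpha$ of the test assets. It is the squared Sharpe ratio that the candidate portfolio gives up, and it governs the power of the Gibbons, Ross and Shanken (1989) test. Hansen and Richard (1987) show that conditional efficiency concerns all managed portfolios, so the relevant number of test assets, $P$, is essentially unlimited.

Chernov, Kelly, Malamud and Schwab (2025) (CKMS) provide a test of $\theta^2=0$ for $P>T$. It rejects every candidate they consider, and they attribute the rejection of estimated portfolios to limits to learning. If every estimated portfolio is somewhat inefficient, however, we need to know by how much. Their statistic cannot tell us. Even as its ridge penalty vanishes, it sees $\Sigma$ through an *implicit shrinkage* $Z>0$ and discounts the alpha in all principal components with variance below $Z$. We ask whether this barrier belongs to the statistic or to the data.

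We answer this question for i.i.d. returns with bounded portfolio kurtosis and bounded Sharpe ratios. We do not restrict $P$ or the eigenvalues of $\Sigma$. We do not need Gaussian returns, independent innovations, or residuals that are independent of the candidate. Throughout, $Z$ is evaluated at a fixed fraction of the sample size.

First, we show that the regularized ratio $\alpha'(\Sigma+zI)^{-1}\alpha$ can be estimated at the rate $T^{-1/2}$ for every $z\ge Z$. The Random Matrix Theory corrections of CKMS are not available under our assumptions, so we remove the bias by a different method.

Second, we go below the barrier. A single estimator of $\theta^2$ has bias of the order produced by the penalty $Z/\log^2T$. At the penalty $Z/m$, the smallest worst-case error lies between multiples of $T^{-C/\sqrt m}$ and $T^{-c/\sqrt m}$. The factor $\log^2T$ is therefore the limit for every procedure. We also obtain the minimax error for $\theta^2$ itself, up to constants, under a bound on leverage.

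The results concern orders of magnitude. Our constants are large, and we do not claim practical gains at current sample sizes.

The closest earlier work is Kong and Valiant (2018), who estimate explained variance in regressions with an unknown covariance matrix by polynomial approximation and U-statistics, following Dicker (2014) and Verzelen and Gassiat (2018). For a general covariance matrix they assume independent innovations and independent noise. Their error bound grows with the dimension, and its bias term scales with the largest eigenvalue. When $P\asymp T$, it is of order $\|\Sigma\|(\log\log T/\log T)^2$ per unit of squared coefficient norm. Our bound is free of $P$, needs no independence across coordinates, has no $\log\log T$, and replaces $\|\Sigma\|$ with $Z$. For eigenvalues $i^{-a}$ with $a>1$, the last change is a gain of order $T^a$. Their bound can be the better one for a flat spectrum with $P\gg T$.

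Our bias correction belongs to the family of higher-order corrections of Robins, Li, Tchetgen and van der Vaart (2008). Chang and Kuchibhotla (2026) obtain asymptotic normality for such estimators when $P\log^2T=o(T)$. A new variance inequality, Lemma A.1, lets us keep the rate $T^{-1/2}$ when the effective dimension is proportional to $T$. We compute the correction by the color-coding recursion of Alon, Yuster and Zwick (1995).

The extrapolation step is a form of numerical analytic continuation (Trefethen, 2020). The recent paper *How Much Is Left to Learn?* (2027) gives matching stability exponents for extrapolating a ridge bias curve known to finite precision. Our lower bounds cover all procedures that use the raw returns. They follow the moment-matching approach of Lepski, Nemirovski and Spokoiny (1999). The conclusion resembles the unseen species problem, where $T$ observations reveal what order $T\log T$ observations would find (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016).

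In finance, Da, Nagel and Xiu (2024) and Didisheim, Ke, Kelly and Malamud (2024) study the gap between feasible and infeasible Sharpe ratios. Chen, Kelly and Malamud (2025) give a lower confidence bound on infeasible predictability, and Hong, Li and Pan (2026) propose a random-matrix estimator of the maximal Sharpe ratio for $P>T$. We characterize when the infeasible quantity can be recovered uniformly.

## 2 The Estimator

### 2.1 The Setup

We observe excess returns $R_t\in\mathbb R^P$ on the test assets and $R^M_t$ on the candidate, $t=1,\dots,T$. Define $\alpha$, $\beta$ and $\Sigma$ by the linear projection

$$R_t=\alpha+\beta R^M_t+\varepsilon_t,\qquad \Sigma=E[\varepsilon_t\varepsilon_t'].$$

Let $\theta_M^2$ be the candidate's squared Sharpe ratio, and set

$$\theta^2(z)=\alpha'(\Sigma+zI)^{-1}\alpha,\qquad \theta^2=\theta^2(0),\qquad w=\Sigma^{-1}\alpha .$$

The vector $w$ is the optimal alpha portfolio, and we call $\|w\|^2$ its leverage. Fix $\kappa\ge3$ and $K\ge1$.

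**Assumption 1** *The vectors $Y_t=(R^M_t,R_t')'$ are i.i.d. with mean $\mu$ and positive definite covariance matrix $V$. Furthermore,*

- *$E[(v'(Y_t-\mu))^4]\le\kappa\,(v'Vv)^2$ for every $v\in\mathbb R^{P+1}$;*
- *$\theta_M^2\le K$ and $\theta^2\le K$.*

The kurtosis condition holds in the CKMS model if the candidate is i.i.d., has bounded kurtosis, and is independent of the innovations. It also allows unpriced strong factors, common volatility shocks, and residual volatility that moves with $R^M_t$.

Below, $c$, $C$, $T_0$ and a small number $\gamma$ are positive constants that depend only on $\kappa$ and $K$, unless we say otherwise. None depends on $P$. The notation $\asymp$ means equality up to such constants.

### 2.2 Implicit Shrinkage

Define the effective number of assets and the implicit shrinkage at sample size $n$ by

$$d(z)=\operatorname{tr}\big(\Sigma(\Sigma+zI)^{-1}\big),\qquad Z(n)=\inf\{z\ge0:d(z)\le n\}.$$

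In the CKMS model, the signal in their statistic with penalty $z>0$ is asymptotically proportional to $\theta^2(Z_*)$, where $Z_*=z+Z_*d(Z_*)/T$; see their equations (27) and (34). Hence $Z_*>Z(T)$, however small $z$ is.

The inefficiency hidden by a penalty $z$ is

$$D(z)=\theta^2-\theta^2(z)=\sum_{i=1}^P\frac{\alpha_i^2}{\lambda_i}\,\frac{z}{\lambda_i+z},\tag{1}$$

where $\lambda_1\ge\dots\ge\lambda_P$ are the eigenvalues of $\Sigma$ and $\alpha_i$ are the alphas of its principal components. The function $D$ is nondecreasing and concave, with $D(0)=0$. We also have

$$D(z)\le z\|w\|^2,\qquad Z(n)\le \operatorname{tr}(\Sigma)/n.\tag{2}$$

### 2.3 Estimation Above the Implicit Shrinkage

**Theorem 1** *For each $z\ge0$ there is an estimator $\hat\theta^2(z)\in[0,K]$ such that, under Assumption 1 and whenever $z\ge Z(\gamma T)$,*

$$E\big[(\hat\theta^2(z)-\theta^2(z))^2\big]\le C/T .$$

*For fixed $\kappa$, it requires a number of arithmetic operations polynomial in $P$ and $T$.*

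See Appendix A.

The estimator uses a trimmed pilot covariance matrix to write the required inverse as a convergent geometric series. It estimates each power in the series without bias, by multiplying sample covariance matrices from different blocks of the data. About $\log T$ blocks are needed, and each is too short to be accurate. The remedy is to average over *all orders* in which the blocks can be multiplied. Bounded kurtosis alone makes the different orders nearly uncorrelated, and the average recovers the loss from splitting.

### 2.4 Estimation Below the Implicit Shrinkage

A combination of $k$ large penalties can imitate one penalty that is $k^2$ times smaller.

**Proposition 2** *Let $s>0$, $0\le z\le s$, $k\ge1$, and $\zeta_j=2s(1+j/k)$ for $j=1,\dots,k$. There are explicit weights $c_j$, depending only on $k$ and $z/s$, with $\sum_j|c_j|\le e^{4k}$ and such that, for all $\alpha$ and $\Sigma$,*

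$$0\le\theta^2(z)-\sum_{j=1}^kc_j\theta^2(\zeta_j)\le\begin{cases}2D(4s/k^2),&z=0,\\[2pt] 4\,\theta^2\exp\big(-\tfrac k2\sqrt{z/s}\big),&z>0.\end{cases}\tag{3}$$

See Appendix B.

The weights multiply the sampling error $T^{-1/2}$ by at most $e^{4k}$, so we can afford $k\asymp\log T$. The level $s$ can be chosen from the data.

**Theorem 3** *There is a polynomial-time estimator $\hat\theta^2$, depending only on $\kappa$ and $K$, such that for $T\ge2$ and every distribution satisfying Assumption 1,*

$$E|\hat\theta^2-\theta^2|\le C\,D\!\left(\frac{Z(\gamma T)}{\log^2T}\right)+\frac C{T^{1/4}},\qquad E(\hat\theta^2-\theta^2)_+\le\frac C{T^{1/4}} .\tag{4}$$

See Appendix B.

The second inequality yields a test of *approximate* efficiency. Reject $\theta^2\le\theta_0^2$ when $\hat\theta^2>\theta_0^2+T^{-1/5}$. By Markov's inequality, the size tends to zero uniformly under Assumption 1, with no bound on leverage. The power tends to one whenever $\theta^2-\theta_0^2$ stays above a positive constant and $D(Z(\gamma T)/\log^2T)\to0$.

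Theorems 1 and 3 also cover non-traded discount factors $M_t$. Suppose that $(M_t,R_t)$ are i.i.d., $E[M_t^4]\le K^2$, $\Psi=E[R_tR_t']$ is nonsingular, and $E[(v'R_t)^4]\le\kappa(v'\Psi v)^2$ for all $v$. Both theorems then hold with $(E[M_tR_t],\Psi)$ in place of $(\alpha,\Sigma)$, so that $\theta^2$ becomes the squared Hansen and Jagannathan (1997) distance. See the end of Appendix B.

## 3 Limits to Measurement

### 3.1 A Lower Bound at a Given Covariance Matrix

Define the rate

$$\psi_T(x)=\min\left\{1,\ \frac{x}{\log^2(e+x\sqrt T)}\right\}.$$

The next result holds even for an econometrician who knows the covariance matrix up to a perturbation of logarithmic rank.

**Theorem 4** *Fix $\delta\in(0,1]$ and let $p=\lceil(1+\delta)T\rceil$. Let $\Sigma_0$ be any positive definite matrix of dimension $P\ge p$, and suppose that $L\lambda_p(\Sigma_0)\ge T^{-1/2}$. Let $\mathcal G$ be the set of Gaussian distributions satisfying Assumption 1 with*

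$$\Sigma\preceq\Sigma_0,\qquad\operatorname{rank}(\Sigma_0-\Sigma)\le C\log T,\qquad\|w\|^2\le L .$$

*For $T\ge T_0$, every estimator $\hat\theta^2$ satisfies*

$$\sup_{\mathcal G}E|\hat\theta^2-\theta^2|\ge c\,\psi_T\big(L\lambda_p(\Sigma_0)\big).$$

*Here $c$, $C$ and $T_0$ depend only on $\delta$.*

See Appendix C.

The proof rests on in-sample arbitrage. With $P>T$, some portfolio pays exactly one in every sample period, so the unpenalized regression of a constant on returns always fits perfectly. We build priors under which the log-likelihood and $\theta^2$ are both governed by the same combination of ridge fits. Adding a multiple of the unpenalized fit would change $\theta^2$ while shifting the log-likelihood by an irrelevant constant. About $\log T$ ridge fits, with penalties no smaller than order $1/\log^2T$, approximate the unpenalized fit well enough to do this.

### 3.2 Optimal Rates

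Let $\mathcal P(s,L)$ contain all distributions, with any number of test assets, that satisfy Assumption 1, $Z(\gamma T)\le s$, and $\|w\|^2\le L$.

**Theorem 5** *For $T\ge T_0$ and all $s,L>0$,*

$$\inf_{\hat\theta^2}\ \sup_{\mathcal P(s,L)}E|\hat\theta^2-\theta^2|\ \asymp\ \frac1{\sqrt T}+\psi_T(sL).\tag{5}$$

*Without a bound on leverage, for all $m\ge1$,*

$$c\,T^{-C/\sqrt m}\ \le\ \inf_{\hat\theta^2}\ \sup_{\mathcal P(s,\infty)}E|\hat\theta^2-\theta^2(s/m)|\ \le\ C\,T^{-c/\sqrt m}.\tag{6}$$

*Thus $\theta^2(s/m)$ can be estimated consistently, uniformly over $\mathcal P(s,\infty)$, if and only if $m=o(\log^2T)$.*

See Appendix C.

Since $\Sigma\preceq\Sigma_0$ can only lower $d(z)$, the upper bound in (5) also applies to $\mathcal G$. It matches Theorem 4 whenever $Z(\gamma T)=O(\lambda_p)$ at $\Sigma_0$. This holds for power laws $\lambda_i\asymp i^{-a}$ with $a>1$, where both quantities are of order $T^{-a}$. It also holds when $P/T$ tends to a constant above $1+\delta$ and the eigenvalues lie between two positive constants. For spectra with a long flat tail the two quantities can differ, and we do not claim optimality at each such matrix.

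### 3.3 Infinite Complexity

When all managed portfolios serve as test assets, $P$ says little about the difficulty of the problem. A better measure is $\|w\|^2\operatorname{tr}(\Sigma)$, which is free of units.

**Corollary 6** *Consider all distributions, with any $P$, that satisfy Assumption 1 and $\|w\|^2\operatorname{tr}(\Sigma)\le\ell_T$. A uniformly consistent estimator of $\theta^2$ exists if and only if*

$$\ell_T=o(T\log^2T).$$

Trading fails earlier. The following elementary bound is of the type obtained by Pav (2014).

**Proposition 7** *Fix a known $\Sigma$ and an integer $p\le P$. For every rule that selects a portfolio $\hat w\neq0$ from the data, there is a Gaussian distribution with $\theta^2=1$ and $\|w\|^2\le1/\lambda_p$ under which*

$$E\left[\frac{(\hat w'\alpha)^2}{\hat w'\Sigma\hat w}\right]\le\frac{3T}p .$$

See Appendix C for both proofs.

Take $\Sigma=I_p$ with $p=\lfloor\ell_T\rfloor$. When $T\ll\ell_T\ll T\log^2T$, the inefficiency of the candidate can be measured throughout the class in Corollary 6, but no investor can guarantee to earn a fixed share of it.

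## 4 Conclusion

The implicit shrinkage that constrains ridge statistics understates what the data reveal about a portfolio's inefficiency. For i.i.d. returns with bounded kurtosis and Sharpe ratios, one can reach below it by a factor of order $\log^2T$, with any number of test assets. In the worst case one cannot reach further. Serial dependence, sharp constants, and a practical implementation remain open.

## A Estimation with Four Moments

In Appendices A and B we may assume that $T$ is large, because the final estimators lie in $[0,K]$. An estimator is set to zero if a matrix it must invert is singular.

In the three lemmas, $X_1,X_2,\dots$ are i.i.d. and symmetrically distributed, with $E[X_tX_t']=V$ and $E[(v'X_t)^4]\le\kappa(v'Vv)^2$ for all $v$. Spectral decomposition and the Cauchy–Schwarz inequality give

$$E[(X_t'\Omega_1X_t)(X_t'\Omega_2X_t)]\le\kappa\operatorname{tr}(V\Omega_1)\operatorname{tr}(V\Omega_2)\qquad\text{for }\Omega_1,\Omega_2\succeq0.\tag{A.1}$$

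**Lemma A.1 (Averaging over orders)** *Suppose that $V\preceq I$, $\operatorname{tr}V\le N$, and $1\le r\le\sqrt N$. Let $\Delta_t=X_tX_t'-V$. Fix vectors $a,b$ and matrices $C_1,\dots,C_{r-1}$ of norm at most one. For a set $S$ of $r$ indices, define*

$$\xi_S=\sum a'\Delta_{t_r}C_{r-1}\Delta_{t_{r-1}}\cdots C_1\Delta_{t_1}b,$$

*where the sum is over the $r!$ orderings $(t_1,\dots,t_r)$ of $S$. Then the $\xi_S$ are centered and uncorrelated, and*

$$E[\xi_S^2]\le r\cdot r!\,\kappa\,(2\kappa N)^{r-1}\|a\|^2\|b\|^2 .$$

**Proof of Lemma A.1.** Each $\xi_S$ is linear in $\Delta_t$ for every $t\in S$, which gives the first claim. Set $C_0=I$ and $F_\emptyset=b$. For a set $S$ of size $j$, define

$$F_S=\sum_{t\in S}\Delta_tC_{j-1}F_{S\setminus t},\qquad f_j=E\|F_S\|^2 .$$

The vector $F_S$ is a symmetric function of $(X_t)_{t\in S}$, and $\xi_S=a'F_S$ when $j=r$.

Expand $\|F_S\|^2$. For a fixed vector $g$, (A.1) gives $E\|\Delta_tg\|^2\le E[\|X_t\|^2(X_t'g)^2]\le\kappa N\|g\|^2$. Each of the $j$ diagonal terms therefore has mean at most $\kappa Nf_{j-1}$.

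For a cross term with indices $s\ne t$, condition on all other observations and write $X=X_s$, $\tilde X=X_t$. By symmetry, there is one function $g$ with $C_{j-1}F_{S\setminus t}=g(X)$ and $C_{j-1}F_{S\setminus s}=g(\tilde X)$. It satisfies $E[g(X)]=0$. The terms containing $V$ thus vanish, and

$$E\big[(\Delta_tg(X))'(\Delta_sg(\tilde X))\big]=E\big[(g(X)'\tilde X)\,(\tilde X'X)\,(X'g(\tilde X))\big].$$

Let $\Omega=E[g(X)g(X)']$. Integrate over $X$ first, separating the first factor from the other two by Cauchy–Schwarz. By (A.1), the result is at most

$$(\tilde X'\Omega\tilde X)^{1/2}\,\sqrt\kappa\,\|\tilde X\|\,\|g(\tilde X)\|$$

in absolute value. Now integrate over $\tilde X$, separating $\|g(\tilde X)\|$ from the rest. We obtain the bound

$$\sqrt\kappa\,\big(E[\|\tilde X\|^2\tilde X'\Omega\tilde X]\big)^{1/2}(\operatorname{tr}\Omega)^{1/2}\le\kappa\sqrt N\operatorname{tr}\Omega .$$

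The mean of $\operatorname{tr}\Omega$ over the other observations is at most $f_{j-1}$. For $j\le\sqrt N$, it follows that

$$f_j\le\big(j\kappa N+j^2\kappa\sqrt N\big)f_{j-1}\le2j\kappa Nf_{j-1},$$

so $f_j\le j!\,(2\kappa N)^j\|b\|^2$. Finally, $\xi_S$ is a sum of $r$ terms $a'\Delta_tC_{r-1}F_{S\setminus t}$, each with second moment at most $\kappa\|a\|^2f_{r-1}$. Hence $E[\xi_S^2]\le r^2\kappa\|a\|^2f_{r-1}$. □

In the next two lemmas, $J\succeq0$, $z\ge0$, and $H=V+zJ$ is positive definite. We assume that

$$\operatorname{tr}(H^{-1}V)\le\eta n\tag{A.2}$$

for a sufficiently small constant $\eta=\eta(\kappa)$. The first lemma is a standard lower-tail bound; compare Oliveira (2016).

**Lemma A.2** *With probability at least $1-e^{-cn}$, every set $S\subseteq\{1,\dots,n\}$ that omits at most $n/(8\kappa)$ indices satisfies $n^{-1}\sum_{t\in S}X_tX_t'+zJ\succeq H/2$.*

**Proof of Lemma A.2.** For $v'Hv=1$, let

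$$\Phi(v)=\frac1n\sum_{t=1}^n\min\{(v'X_t)^2,2\kappa\}+zv'Jv .$$

Since $(y-2\kappa)_+\le y^2/(8\kappa)$, we have $E\Phi(v)\ge7/8$. Symmetrization and the contraction inequality give

$$E\sup_v\big(E\Phi(v)-\Phi(v)\big)\le C\big(\operatorname{tr}(H^{-1}V)/n\big)^{1/2}\le1/16$$

for small $\eta$. By the bounded differences inequality, $\inf_v\Phi(v)\ge3/4$ with probability at least $1-e^{-cn}$. Omitting $n/(8\kappa)$ terms lowers $\Phi$ by at most $1/4$. □

We now define the pilot matrix. Take three independent groups of $n$ observations. Let $B_1$ and $B_2$ be the matrices $n^{-1}\sum_tX_tX_t'+zJ$ of the first two groups. In the third group, keep $X_t$ if $\max_iX_t'B_i^{-1}X_t\le n$, and set

$$B=\frac1n\sum_{t\text{ kept}}X_tX_t'+zJ .$$

**Lemma A.3** *With probability at least $1-C/n$, we have $H/2\preceq B\preceq C_*H$. The constant $C_*\geq1$ depends on $\kappa$ but not on $\eta$.*

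We use the following case of Tikhomirov (2018, Theorem 1). Let $y_1,\dots,y_n$ be i.i.d. and centered in dimension $n'=\lfloor n/2\rfloor$, with identity covariance and $E[(v'y_t)^4]\le\kappa'$ for unit vectors $v$. Then, with probability at least $1-1/n'$,

$$\Big\|\sum_ty_ty_t'\Big\|\le C(\kappa')\big(n+\max_t\|y_t\|^2\big).\tag{A.3}$$

**Proof of Lemma A.3. Step 1: The lower bound.** By Lemma A.2, $B_1,B_2\succeq H/2$ outside an event of exponentially small probability. A discarded observation then has $X_t'H^{-1}X_t>n/2$, which occurs with probability at most $2\eta\le1/(16\kappa)$. By Hoeffding's inequality, at most $n/(8\kappa)$ observations are discarded, again outside an exponentially unlikely event. Lemma A.2 gives $B\succeq H/2$.

**Step 2: Kept observations are short.** Fix $x$ and let $u=H^{-1}x$. By Chebyshev's inequality, $u'B_iu\le2u'Hu$ with probability at least $1-\kappa/n$. In that case, Cauchy–Schwarz gives $x'B_i^{-1}x\ge x'H^{-1}x/2$. The matrices $B_1$ and $B_2$ are independent. By a union bound, with probability at least $1-\kappa^2/n$, every kept observation has $X_t'H^{-1}X_t\le2n$.

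**Step 3: The upper bound.** Let $x_t=H^{-1/2}X_t\mathbf 1\{X_t'H^{-1}X_t\le2n\}$, and let $\Xi$ have columns $x_t$. By Step 2, it suffices to prove $\|\Xi\|^2\le Cn$. The $x_t$ are centered by symmetry. Their covariance matrix is dominated by $V_0=H^{-1/2}VH^{-1/2}\preceq I$, and $\operatorname{tr}V_0\le n'$.

Let $\Gamma$ be an independent matrix with $n'$ rows and i.i.d. $N(0,1/n')$ entries. Standard Gaussian norm bounds give, with probability at least $1-Cne^{-cn}$,

$$\|\Gamma V_0^{1/2}\|\le3,\qquad\|\Gamma x_t\|\le2\|x_t\|\ \text{ for all }t,\qquad\|\Gamma\Xi\|\ge\|\Xi\|/2 .$$

The last bound follows by applying $\Gamma$ to a leading left singular vector of $\Xi$. With independent standard Gaussian vectors $g_t$, set

$$y_t=\Gamma x_t/3+\big(I-\Gamma E[x_tx_t']\Gamma'/9\big)^{1/2}g_t .$$

Conditionally on a $\Gamma$ satisfying the first bound, (A.3) applies with $\kappa'=8(\kappa+3)$. The matrix with columns $g_t$ has norm at most $3\sqrt n$ outside an exponentially unlikely event. Hence $\max_t\|y_t\|^2\le Cn$, and (A.3) yields $\|\Gamma\Xi\|\le C\sqrt n$. □

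**Proof of Theorem 1.** We prove the theorem under the condition $d(z)\le\gamma_0T$, where $\gamma_0=\eta/20$. The constant in the main text is $\gamma=\eta\gamma_0/10\le\gamma_0$.

**Step 1: Reduction.** Let $J=\operatorname{diag}(0,I_P)$ and $H=V+zJ$. Replace the portfolio weights $(v_0,v)$ by $(v_0+\beta'v,v)$. This leaves $J$ unchanged and turns $V$ into $\operatorname{diag}(\operatorname{Var}R_t^M,\Sigma)$ and $\mu$ into $(ER_t^M,\alpha')'$. Therefore

$$Q:=\mu'H^{-1}\mu=\theta_M^2+\theta^2(z)\le2K,\qquad\operatorname{tr}(H^{-1}V)=1+d(z).$$

Let $n=\lfloor T/10\rfloor$, so that (A.2) holds for large $T$. From $8n$ observations, form the $4n$ differences $X_t=(Y_{2t}-Y_{2t-1})/\sqrt2$. They are symmetric, with covariance $V$ and kurtosis at most $(\kappa+3)/2\le\kappa$. Use $3n$ of them to compute $B$. Use two further groups of $n$ observations to compute sample means $\bar\mu_1$ and $\bar\mu_2$.

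**Step 2: The estimator.** Condition on $B$ and on the event of Lemma A.3. Set $W=(2B)^{-1/2}$ and $\omega=1/(2C_*)$. Multiply $X_t,\mu,\bar\mu_1,\bar\mu_2$ by $W$, replace $V,J,H$ by $WVW,WJW,WHW$, and keep the same symbols. Then $Q$ is unchanged, and

$$\omega I\preceq H\preceq I,\qquad V\preceq I,\qquad\operatorname{tr}V\le\eta n,\qquad\|\mu\|^2\le Q .$$

Divide the remaining $n$ differences into $q=\lceil\omega^{-1}\log T\rceil$ blocks of size $\lfloor n/q\rfloor$. Let $\hat V_l$ be the average of $X_tX_t'$ in block $l$, and let $\hat A_l=I-zJ-\hat V_l$. Let $U_j$ be the average of $\hat A_{l_1}\cdots\hat A_{l_j}$ over all ordered tuples of distinct blocks, with $U_0=I$. Define

$$\hat Q=\sum_{j=0}^q\bar\mu_1'U_j\bar\mu_2 .$$

For a set $S$ of blocks, the sum over its orderings, applied to $\bar\mu_2$, obeys $g_S=\sum_{l\in S}\hat A_lg_{S\setminus l}$ with $g_\emptyset=\bar\mu_2$. Thus $\hat Q$ requires at most $q2^q\le T^C$ matrix-vector products.

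**Step 3: The leading term.** Let $A=I-H$, so that $0\preceq A\preceq(1-\omega)I$. Let $Q_0=\sum_{j\le q}\bar\mu_1'A^j\bar\mu_2$. Then

$$|EQ_0-Q|=\mu'H^{-1}A^{q+1}\mu\le\frac QT,\qquad\operatorname{Var}Q_0\le\frac{2Q+\eta}{\omega^2n}.$$

**Step 4: The remainder.** Substitute $\hat A_l=A-(\hat V_l-V)$ and expand. The difference $\hat Q-Q_0$ is a signed sum, over $1\le r\le q$ and nonnegative integers with $i_0+\dots+i_r\le q-r$, of the averages of

$$\bar\mu_1'A^{i_r}\Delta_{t_r}A^{i_{r-1}}\cdots\Delta_{t_1}A^{i_0}\bar\mu_2$$

over ordered tuples of observations from distinct blocks. The number of unordered tuples of this kind is $n_r=\binom qr\lfloor n/q\rfloor^r$. From $\binom qr\ge(q/r)^r$ and $r!\ge(r/e)^r$, we get $r!\,n_r\ge(n/6)^r$.

Apply Lemma A.1 with $N=\eta n$, noting that $q\le\sqrt N$ for large $T$. Given the sample means, each average has second moment at most

$$(1-\omega)^{2(i_0+\dots+i_r)}\,\frac{6r\kappa}n\,(12\kappa\eta)^{r-1}\|\bar\mu_1\|^2\|\bar\mu_2\|^2 .$$

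The means are independent, with $E\|\bar\mu_i\|^2\le Q+1$. Choose $\eta$ so small that $(12\kappa\eta)^{1/2}\le\omega/2$. Minkowski's inequality gives

$$\big(E(\hat Q-Q_0)^2\big)^{1/2}\le(Q+1)\sum_{r\ge1}\omega^{-(r+1)}\Big(\frac{6r\kappa}n\Big)^{1/2}\Big(\frac\omega2\Big)^{r-1}\le\frac C{\sqrt T}.$$

**Step 5: Conclusion.** The same construction applied to $R_t^M$ alone estimates $\theta_M^2$. Subtract this estimate from $\hat Q$ and truncate the result to $[0,K]$. The events on which Lemma A.3 fails add at most $CK^2/T$ to the mean squared error. □

## B Extrapolation

**Proof of Proposition 2.** By scaling, let $s=1$. Set $y_j=\sqrt{\zeta_j}\le2$, $\sigma=\sum_jy_j^{-1}\ge k/2$, and $\pi(x)=\prod_j(y_j+x)$. Define a polynomial $\chi$ by $\pi(x)-\pi(-x)=2x\chi(x^2)$, and let

$$g(\lambda)=\frac{\chi(-\lambda)^2}{\prod_j(\lambda+\zeta_j)} .$$

The numerator has degree at most $k-1$. Substituting $x=i\sqrt\lambda$ and $x=\sqrt z$ gives, for $\lambda>0$,

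$$g(\lambda)=\frac{\sin^2\big(\sum_j\arctan(\sqrt\lambda/y_j)\big)}\lambda\le\min\{\sigma^2,1/\lambda\},$$

$$g(-z)=\frac{\sinh^2\big(\sum_j\operatorname{artanh}(\sqrt z/y_j)\big)}z\ge\frac{\sinh^2(\sigma\sqrt z)}z\ge\sigma^2,$$

with $g(0)=\sigma^2$.

Let $\varrho(\lambda)=g(\lambda)/g(-z)$. The rational function $(1-\varrho(\lambda))/(\lambda+z)$ vanishes at infinity and has no pole at $-z$. Hence it equals $\sum_jc_j/(\lambda+\zeta_j)$, with residues

$$c_j=\frac{\pi(y_j)^2}{4\zeta_j\,g(-z)\,(\zeta_j-z)\prod_{l\ne j}(\zeta_l-\zeta_j)} .$$

We have $\pi(y_j)\le4^k$ and $4\zeta_jg(-z)(\zeta_j-z)\ge1$. The nodes have spacing $2/k$, so $\sum_j\prod_{l\ne j}|\zeta_l-\zeta_j|^{-1}=k^k/k!\le e^k$. Thus $\sum_j|c_j|\le(16e)^k\le e^{4k}$.

The difference in (3) equals $\sum_i\alpha_i^2\varrho(\lambda_i)/(\lambda_i+z)$, which is nonnegative. For $z=0$, put $x=4/k^2$. Then $\varrho(\lambda)\le\min\{1,x/\lambda\}\le2x/(\lambda+x)$, and (1) gives the first bound. For $z>0$, the inequality $\sinh x\ge xe^{x/2}/2$ gives $\varrho(\lambda)\le4e^{-\sigma\sqrt z}$ and hence the second bound. □

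**Proof of Theorem 3. Step 1: Choosing the level.** Reserve $T'=\lfloor T/2\rfloor$ observations and let $n=\lfloor\gamma_0T'/2\rfloor$. From the other observations, form $2n$ differences $X_t=(R_{2t}-R_{2t-1})/\sqrt2$. Their covariance matrix $V_R$ exceeds $\Sigma$ by a positive semidefinite matrix of rank at most one. Its effective dimension $d_R$ therefore satisfies $d\le d_R\le d+1$.

Let $\hat V_R$ be the average of $X_tX_t'$ over the first $n$ differences. Let $\Pi$ be the projection on its kernel, and set $\tau=\operatorname{tr}(\Pi V_R)$. Let $\hat\tau$ be the average of $\|\Pi X_t\|^2$ over the other $n$ differences, and define $\hat s=2\hat\tau/n$. We claim that, with probability at least $1-C/T$,

$$d(\hat s)\le\gamma_0T'\qquad\text{and}\qquad\hat s\le z_0:=Z(\gamma T).\tag{B.1}$$

By (A.1) and Chebyshev's inequality, $\tau/2\le\hat\tau\le2\tau$ with probability at least $1-4\kappa/n$. The rank of $I-\Pi$ is at most $n$, so the eigenvalues of $V_R$ beyond the $n$ largest sum to at most $\tau$. If $\tau>0$, this gives $d(\hat s)\le n+\tau/\hat s\le2n$. If $\tau=0$, then $\Pi=0$ and $d(0)=P\le n$. This proves the first part of (B.1).

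For large $T$ we have $d_R(z_0)\le1+\gamma T\le\eta n$. Lemma A.2 gives $\hat V_R+z_0I\succeq(V_R+z_0I)/2$ with probability at least $1-e^{-cn}$. If $z_0=0$, then $\Pi=0$ and $\hat s=0$. Otherwise,

$$\Pi\preceq z_0(\hat V_R+z_0I)^{-1}\preceq2z_0(V_R+z_0I)^{-1}.$$

Hence $\tau\le2z_0\eta n$ and $\hat s\le8\eta z_0\le z_0$.

**Step 2: The estimator.** If $\hat s=0$, use $\hat\theta^2(0)$, computed on the reserved sample. Otherwise, apply Proposition 2 with $s=\hat s$, $z=0$ and $k=\lceil(\log T)/16\rceil$. Compute $\sum_jc_j\hat\theta^2(\zeta_j)$ on the reserved sample and truncate it to $[0,K]$.

On the event (B.1), the proof of Theorem 1 applies at every node. The mean absolute sampling error is at most $Ce^{4k}T^{-1/2}\le CT^{-1/4}$. The sum $\sum_jc_j\theta^2(\zeta_j)$ never exceeds $\theta^2$, and it falls short by at most

$$2D(4z_0/k^2)\le C\,D(z_0/\log^2T),$$

by concavity of $D$. Truncation increases neither the absolute error nor its positive part. Failure of (B.1) contributes at most $CK/T$. This proves (4). □

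For the Hansen–Jagannathan distance, take $X_t=\pm R_t$ with independent random signs, $V=\Psi$, and $J=I$. Let $\bar\mu_1,\bar\mu_2$ be sample means of $M_tR_t$, and omit the subtraction of $\theta_M^2$. These means have covariance at most $\sqrt\kappa K\,\Psi/n$, and $Q\le E[M_t^2]\le K$. Only the constants in the two proofs change.

## C Lower Bounds

We use two known results.

- *Smallest singular value* (Davidson and Szarek, 2001). An $n\times T$ standard Gaussian matrix with $n\ge T$ has smallest singular value at least $\sqrt n-\sqrt T-t$ with probability at least $1-e^{-t^2/2}$.
- *Variance inequality* (Brascamp and Lieb, 1976). Let $e^{-U}$ be a probability density on an open convex set, with $U$ smooth and $\nabla^2U\succ0$. Then $\operatorname{Var}\varphi\le E[\nabla\varphi'(\nabla^2U)^{-1}\nabla\varphi]$ for smooth bounded $\varphi$.

**Proof of Theorem 4.** We first consider i.i.d. observations $X_t\sim N(\alpha,\Sigma)$ in $\mathbb R^p$, with $\Sigma\preceq I$ and leverage bound $L_0=\min\{L\lambda_p(\Sigma_0),\log^2T\}$. Set

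$$k=\lceil C_\delta\log(e+L_0\sqrt T)\rceil,\qquad h=\min\{1,L_0/k^2\}/2000,$$

where $C_\delta\ge2$ is chosen in Step 4. Then $k\le C\log T$ and $h\ge c\,\psi_T(L\lambda_p(\Sigma_0))\ge cT^{-1/2}$.

**Step 1: Interpolation weights.** Let $z_0,\dots,z_k$ be the extreme points of the degree-$k$ Chebyshev polynomial rescaled to $[k^{-2},1]$. Let $a_j$ be the values at zero of the associated Lagrange basis polynomials. Their signs alternate, so $\sum_j|a_j|$ is the absolute value of the rescaled Chebyshev polynomial at zero:

$$\sum_j|a_j|=\cosh\Big(k\log\frac{k+1}{k-1}\Big)\le5 .$$

The interpolation error formula for $z\mapsto x/(x+z)$ gives, for $x>0$,

$$\sum_ja_j\frac x{x+z_j}=1-\prod_j\frac{z_j}{x+z_j}.\tag{C.1}$$

Define $\rho^\pm_j=h\max\{\pm a_j,0\}$. Below, $\rho$ is any convex combination of $\rho^+$ and $\rho^-$, so that $|\rho|:=\sum_j\rho_j\le5h\le1$.

**Step 2: A conjugate prior.** For $v_0,\dots,v_k\in\mathbb R^p$, let

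$$\Sigma=\Big(I+\sum_jv_jv_j'\Big)^{-1},\qquad w=\sum_j\sqrt{\rho_j}\,v_j,\qquad\alpha=\Sigma w .$$

Then $\Sigma\preceq I$ and $\operatorname{rank}(I-\Sigma)\le k+1$. Also, $ww'\preceq|\rho|\Sigma^{-1}$, so $\theta^2=w'\Sigma w\le|\rho|$. Give $(v_j)$ the proper prior with density proportional to

$$(\det\Sigma)^{T/2}\exp\Big(\frac T2\theta^2-\frac T2\sum_jz_j\|v_j\|^2\Big).$$

Let $X$ be the $p\times T$ data matrix and $\bar x$ the sample mean. Set $M=XX'/T$, $G=X'X/T$, and $u=T^{-1/2}\mathbf 1$. The prior cancels the normalizing factor of the likelihood, so the joint density is proportional to

$$e^{-T\operatorname{tr}M/2}\prod_j\exp\Big(-\frac T2v_j'(M+z_jI)v_j+T\sqrt{\rho_j}\,v_j'\bar x\Big).$$

Given $X$, the $v_j$ are therefore independent, with

$$v_j\mid X\sim N\big(\sqrt{\rho_j}(M+z_jI)^{-1}\bar x,\ T^{-1}(M+z_jI)^{-1}\big).\tag{C.2}$$

The marginal density of $X$ is proportional to

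$$e^{-T\operatorname{tr}G/2}\prod_j\det(G+z_jI)^{-1/2}\,e^{TF_\rho/2},\tag{C.3}$$

where

$$F_\rho=\sum_j\rho_j\,\bar x'(M+z_jI)^{-1}\bar x=\sum_j\rho_j\,u'G(G+z_jI)^{-1}u\in[0,|\rho|].$$

**Step 3: Under each prior, $\theta^2$ is close to $F_\rho$.** Given the parameters, $w'\bar x\sim N(\theta^2,\theta^2/T)$. Given the data, (C.2) implies $w'\bar x\sim N(F_\rho,F_\rho/T)$. Hence $E(\theta^2-F_\rho)^2\le4|\rho|/T$, and for large $T$,

$$\operatorname{Prob}(|\theta^2-F_\rho|>h/8)\le1280/(hT)\le0.01 .\tag{C.4}$$

Since $z_j\ge k^{-2}$, we have $\|(M+z_jI)^{-1}\bar x\|\le k/2$. By (C.2) and $p\le2T$,

$$E\|w\|^2\le k^2|\rho|^2/4+k^2|\rho|\,p/T\le15hk^2 .$$

Markov's inequality gives

$$\operatorname{Prob}(\|w\|^2>L_0)\le0.01 .\tag{C.5}$$

**Step 4: The two priors generate nearly the same data.** Given the parameters, the components of the data orthogonal to all $v_j$ form a standard Gaussian matrix. It has at least $p-k-1\ge(1+\delta/2)T$ rows. Hence there is $x_\delta>0$, depending only on $\delta$, such that $\mathcal E=\{G\succ x_\delta I\}$ has probability at least $0.99$ under each prior for large $T$. By (C.1),

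$$F_{\rho^+}-F_{\rho^-}=h(1-\varphi),\qquad\varphi(G)=u'\prod_jz_j(G+z_jI)^{-1}\,u .\tag{C.6}$$

On $\mathcal E$ we have $0\le\varphi\le(1+x_\delta)^{-k}$.

We next bound the variance of $\varphi$ given $\mathcal E$. The density of $G$ is proportional to (C.3) times $(\det G)^{(p-T-1)/2}$. The function $F_\rho$ is concave in $G$, and so is

$$\log\det G-\log\det(G+z_jI)=-\int_0^{z_j}\operatorname{tr}(G+tI)^{-1}dt .$$

The negative log-density $U$ is thus a convex function plus $-\frac12(p-T-k-2)\log\det G$. Take a symmetric matrix $S$ of unit Frobenius norm. In the direction $G^{1/2}SG^{1/2}$, the second derivative of $U$ is at least $\delta T/4$ for large $T$. In the same direction, the derivative of each factor $z_j(G+z_jI)^{-1}$ has norm at most $1/4$. On $\mathcal E$, the derivative of $\varphi$ is therefore at most $(k+1)(1+x_\delta)^{-k}/4$ in absolute value. The set $\mathcal E$ is convex in $G$, so the Brascamp–Lieb inequality gives

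$$\operatorname{Var}(\varphi\mid\mathcal E)\le\frac{(k+1)^2(1+x_\delta)^{-2k}}{4\delta T}.$$

Let $\mathbb P_t$ be the law of $X$ given $\mathcal E$ for $\rho=(1-t)\rho^-+t\rho^+$. By (C.3) and (C.6), the derivative of its log-density in $t$ is $-\frac{Th}2(\varphi-E_t\varphi)$. Integrating over $t\in[0,1]$ bounds the total variation distance:

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le h\sqrt{T/\delta}\,(k+1)(1+x_\delta)^{-k}.$$

Since $h\le L_0$, a large enough $C_\delta$ makes this at most $0.01$ and ensures $(1+x_\delta)^{-k}\le1/2$.

**Step 5: No estimator suits both priors.** On $\mathcal E$, we have $F_{\rho^+}-F_{\rho^-}\ge h/2$. Any estimator, randomized or not, is therefore at distance at least $h/4$ from one of these two statistics. By Step 4, under one of the two priors, $|\hat\theta^2-F_\rho|\ge h/4$ with probability at least $0.49$. By (C.4) and (C.5), with probability at least $0.47$ we have both $|\hat\theta^2-\theta^2|\ge h/8$ and $\|w\|^2\le L_0$. Some parameter value that satisfies the leverage bound thus has risk at least $h/20$.

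**Step 6: General $\Sigma_0$.** Work in an eigenbasis of $\Sigma_0$. Let the return on component $i\le p$ be $\lambda_i(\Sigma_0)^{1/2}X_{i,t}$. Let the other components be independent $N(0,\lambda_i(\Sigma_0))$ variables. Let the candidate be independent of all of them, with a fixed Gaussian law and $\theta_M^2\le1$. This preserves $\theta^2$ and the rank of the perturbation. It gives $\Sigma\preceq\Sigma_0$ and leverage at most $L_0/\lambda_p(\Sigma_0)\le L$. The added data act only as randomization, so Step 5 applies. □

**Proof of Theorem 5. Step 1: Upper bounds.** Combine Theorem 1 with Proposition 2 and truncate to $[0,K]$. For $z=0$, the risk is at most $Ce^{4k}T^{-1/2}+8sL/k^2$, by (2). Put $x=sL\sqrt T$ and $k=\lceil\frac18\log(e+x)\rceil$. The inequality $(e+x)^{1/2}\le C(1+x/\log^2(e+x))$ gives the upper bound in (5).

For $z=s/m$, take $k=\lceil(\log T)/16\rceil$. The risk is at most $CT^{-1/4}+4KT^{-1/(32\sqrt m)}$, which gives the upper bound in (6).

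**Step 2: The lower bound in (5).** Consider one Gaussian test asset, independent of the candidate, with variance $1/L$ and information ratio either $1$ or $1-1/(2\sqrt T)$. Both distributions belong to $\mathcal P(s,L)$ once $\gamma T\ge1$. The Kullback–Leibler divergence between the samples is $1/8$, and the values of $\theta^2$ differ by at least $1/(2\sqrt T)$. Le Cam's two-point bound gives risk at least $cT^{-1/2}$. This suffices if $\gamma sL/2<T^{-1/2}$.

Otherwise, apply Theorem 4 with $\delta=1$ and $\Sigma_0=(\gamma s/2)I_{2T}$. By (2), $\mathcal G\subseteq\mathcal P(s,L)$. The risk is therefore at least $c\,\psi_T(\gamma sL/2)$, which is at least a constant times $\psi_T(sL)$.

**Step 3: The lower bound in (6).** Let $z=s/m$, and suppose that some estimator of $\theta^2(z)$ has risk at most $\epsilon$ on $\mathcal P(s,\infty)$. For $\zeta\ge z$, multiply the test asset returns by $\sqrt{z/\zeta}$. The distribution stays in $\mathcal P(s,\infty)$, and its value of $\theta^2(z)$ is the original $\theta^2(\zeta)$. So every $\theta^2(\zeta)$ with $\zeta\ge z$ can be estimated with risk at most $\epsilon$.

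Apply Proposition 2 with level $z$ and target zero. On $\mathcal P(s,L)$ with $sL=\log^2T$, we obtain an estimator of $\theta^2$ with risk at most

$$e^{4k}\epsilon+\frac{8\log^2T}{mk^2}.$$

By (5), this risk is at least a constant $c_1>0$. Choosing $k=\lceil4\log T/\sqrt{c_1m}\rceil$ gives $\epsilon\ge\frac12c_1e^{-4k}\ge cT^{-C/\sqrt m}$. □

**Proof of Corollary 6.** By (2) and Theorem 3, the risk is at most $C\ell_T/(T\log^2T)+CT^{-1/4}$. Conversely, suppose that $\ell_T\ge2\epsilon T\log^2T$ along a subsequence, for some $\epsilon>0$. Apply Theorem 4 with $\delta=1$, $\Sigma_0=I_{2T}$ and $L=\epsilon\log^2T$. The set $\mathcal G$ lies in the class, and its minimax risk stays away from zero. Estimators may be truncated to $[0,K]$, so this also excludes uniform consistency in probability. □

**Proof of Proposition 7.** We may assume $p\ge T$. Let the candidate be independent of the test assets, and work in an eigenbasis of $\Sigma$. Set $\alpha=\Sigma^{1/2}\nu$, where $\nu_i=\pm p^{-1/2}$ with independent uniform signs for $i\le p$, and $\nu_i=0$ otherwise. Then $\theta^2=1$ and $\|w\|^2\le1/\lambda_p$.

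Let $\bar x$ be the sample mean of $\Sigma^{-1/2}R_t$. Given the data, $\nu_1,\dots,\nu_p$ are independent, with means $p^{-1/2}\tanh(T\bar x_i/\sqrt p)$ and variances at most $1/p$. The squared information ratio of $\hat w$ equals $(u'\nu)^2$ for a data-dependent unit vector $u$. Its expectation is therefore at most

$$E\tanh^2(T\bar x_1/\sqrt p)+\frac1p\le\frac{T^2}{p^2}+\frac Tp+\frac1p\le\frac{3T}p .$$

Some choice of signs does no better than this average. □
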